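\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}

\title{Online Caching When the Best Predictor Changes with Every Request}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online caching with machine learned advice, each request comes with a prediction of when its page will next be requested. For cache size $k$, total $\ell_1$ error $\eta$ and offline cost $\opt$, Rohatgi obtained the competitive ratio $O(1+\min\{1,\eta/(k\,\opt)\}\log k)$. Skachkov, Ponomaryov, Dorn and Demin recently reduced this to the optimal order $O(1+\min\{\log(1+\eta/(k\,\opt)),\log k\})$. Both guarantees need one predictor that is accurate over the whole input.

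We allow $M$ predictors and charge each request only the smallest of its $M$ errors. With $\eta$ defined in this way, we give a randomized algorithm that does not know $\eta$ and has competitive ratio $\min\{2M+\ln(1+M\eta/(k\,\opt)),\ln k\}+O(1)$. This is optimal up to a constant factor for all $k$, $M$ and error levels. It is optimal up to an additive $\ln M+O(1)$ when $M^{4M}\le\eta/\opt\le k^2/M^{4M}$. The same method gives the optimal ratio, up to a constant factor, for every form of next-arrival advice and every nonnegative loss, provided that the loss depends only on the advice and the waiting time and that every waiting time can be announced at zero loss. When the error is the number of requests that all predictors get wrong, we find the exact optimal ratio in the limit $k\to\infty$.
\end{abstract}

\section{Introduction}

An \emph{online caching} algorithm keeps up to $k$ pages in a cache and pays for every request to a page that is absent. It must choose what to evict without seeing later requests, and it is compared with the cost $\opt$ of the best offline schedule. The optimal competitive ratio is $k$ for deterministic algorithms \cite{ST} and the harmonic number $H(k)$ for randomized ones \cite{Fiat,MS}.

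Lykouris and Vassilvitskii \cite{LV} showed that learned advice can overcome these bounds. In their model a predictor estimates, at each request, when the same page will next arrive. The competitive ratio is then a function of $\eps=\eta/\opt$, where $\eta$ is the total $\ell_1$ error. They obtained the ratio $O(1+\min\{\sqrt\eps,\log k\})$. Rohatgi \cite{Roh} improved it to $O(1+\min\{1,\eps/k\}\log k)$ and proved a lower bound of $\Omega(\log\min\{\eps/(k\log k),k\})$. After further progress in \cite{Wei,SPDD24}, the gap was closed up to a constant factor.

\begin{theorem}[\cite{SPDD}]\label{thm:prior}
With one predictor, there is a randomized algorithm with competitive ratio $1+O(\min\{\eps,\,1+\ln(1+\eps/k),\,\ln k\})$. The excess over $1$ is optimal up to a constant factor.
\end{theorem}

All these results ask one predictor to be accurate throughout. A system may instead have several predictors, each suited to different pages or access patterns, with no way of telling which one applies to the current request. Or it may have one model that proposes several likely arrival times. Standard combining methods compete with the best \emph{fixed} predictor \cite{BB,EKS}. If two predictors are each exact on half of the requests and far off on the other half, these methods guarantee only $O(\log k)$, even when every request has an exact prediction.

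We show that it suffices for some predictor to be accurate on each request. Suppose that request $i$ comes with predictions $h_i^1,\dots,h_i^M$ of its next arrival time $y_i$, and put
\begin{equation}\label{eq:eta}
\eta=\sum_i\ \min_{1\le a\le M}|h_i^a-y_i|.
\end{equation}
For $M=1$ this is the usual error. For $M\ge2$ it can be zero while every predictor has arbitrarily large error.

\begin{theorem}\label{thm:upper}
For all $k\ge2$ and $M\ge1$ there is a randomized algorithm, which is not given $\eta$, with competitive ratio at most
$$\min\left\{2M+\ln\left(1+M\,\frac{\eta/\opt}{k}\right)+8,\ \ H(k)+1\right\}.$$
The additive constant in the competitive guarantee depends only on $k$.
\end{theorem}

Thus the price of the extra predictors is added to the price of the error, and does not multiply it. For any fixed $M$ we get the logarithmic dependence of Theorem~\ref{thm:prior}, with leading coefficient $1$, for the smaller error \eqref{eq:eta}. Both leading terms are necessary.

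\begin{theorem}\label{thm:lower}
Let $k\ge2$, $M\ge1$ and $\eps\ge0$. On inputs with $\eta/\opt\le\eps$, every randomized algorithm has competitive ratio $\Omega(\min\{M+\log(1+\eps/k),\,\log k\})$. If $M^{4M}\le\eps\le k^2/M^{4M}$, the ratio is at least
$$2M+\ln(1+\eps/k)-O(1).$$
The implied constants are absolute.
\end{theorem}

The two theorems always agree up to a constant factor. In the stated range they differ by at most $\ln M+O(1)$, a gap that we leave open. Randomization plays a larger role here than it does with one predictor. At $\eps=k$, one predictor admits a deterministic constant ratio \cite{Wei}, whereas two predictors force deterministic ratio $\Omega(\sqrt k)$ (Remark~\ref{rem:det}).

Our algorithm also handles other kinds of advice, such as intervals, quantiles and probability distributions. An \emph{advice scheme} is a set $\mathcal H$ of possible predictions with a loss $\ell:\mathcal H\times\{1,2,\dots\}\to[0,\infty]$, such that every waiting time $g$ has some $h$ with $\ell(h,g)=0$. The error is $\eta=\sum_i\ell(h_i,y_i-i)$. Call $m\ge1$ \emph{affordable} at level $\eps$ if there are $h\in\mathcal H$ and waiting times $g_1<\dots<g_m$, pairwise at least $k$ apart, with $\ell(h,g_a)\le\eps2^{-m}$ for all $a$. The value $m=1$ is always affordable.

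\begin{theorem}\label{thm:scheme}
Fix $k\ge2$ and an advice scheme. For $\eps\ge0$, let $m^*(\eps)$ be the largest affordable $m\le\log_2k$. The optimal randomized competitive ratio on inputs with $\eta/\opt\le\eps$ is $\Theta(m^*(\eps))$, with absolute constants. One algorithm, which depends on the scheme and need not be efficient, attains this for all $\eps$.
\end{theorem}

For example, let $h$ be a distribution on waiting times, scored by the logarithmic loss $\ln(1/h(g))$. Then $m$ is affordable exactly when $2^m\ln m\le\eps$, so the optimal ratio is $\Theta(\log\min\{2+\eps,k\})$. For the loss that counts mistakes, our bounds meet exactly in the limit.

\begin{theorem}\label{thm:count}
With $M$ predictors, let $B$ be the number of requests for which no prediction is exact. For fixed $M$ and $\beta\ge0$, the optimal randomized competitive ratio on inputs with $B/\opt\le\beta$ is at most
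$$\begin{cases}M+\beta&\text{if }\beta\le1,\\ M+1+\ln\beta&\text{if }\beta\ge1\end{cases}$$
for every $k\ge2$, and it tends to this value as $k\to\infty$.
\end{theorem}

\subsection{Roadmap}

Section~\ref{sec:prelim} sets up the model and introduces windows and tokens. Section~\ref{sec:tech} explains the ideas and their origins. Section~\ref{sec:token} analyzes the token process, which already gives an algorithm when most requests have an exact prediction. Section~\ref{sec:improved} extends it to approximate predictions and completes the upper bounds. Section~\ref{sec:lower} derives all the randomized lower bounds from one construction.

\section{Preliminaries}\label{sec:prelim}

\subsection{Traditional caching}

The input is a sequence of pages $z_1,\dots,z_n$. The cache has size $k\ge2$ and starts empty. The cost of an algorithm is its expected number of misses. An algorithm is $\alpha$-competitive on a class of inputs if its cost on each of them is at most $\alpha\,\opt+c_0$, where $c_0$ does not depend on the input. This is the convention of \cite{Roh}. If at most $k$ distinct pages occur, nothing is evicted, so we assume that there are more.

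We use two classical facts. Belady's algorithm, which evicts a page whose next request is furthest away, is optimal however ties are broken \cite{Bel}. There is an $H(k)$-competitive randomized algorithm that uses no advice \cite{MS}.

\subsection{ML advice}

We refer to a request by its time $i$. Let $y_i$ be the least $j>i$ with $z_j=z_i$, or $n+1$ if there is none. Advice about $y_i$ is revealed with request $i$. The requests and the advice are fixed before the algorithm makes its random choices. Our lower bounds hold even for algorithms that know the error level.

Every kind of advice will be converted to the following form.

\begin{definition}
Let $M\ge1$ and $w\ge0$ be integers. In \emph{$(M,w)$-window advice}, request $i$ comes with a set $W_i$ of integers contained in a union of $M$ intervals of the form $[a,a+w]$. The request is \emph{covered} if $y_i\in W_i$. We write $B$ for the number of uncovered requests.
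\end{definition}

The \emph{key} of request $i$ at time $t$ is $\kappa_i(t)=\min\{s\in W_i:s>t\}$, where $\min\emptyset=\infty$.

\subsection{Tokens}

Request $i$ is \emph{live} at time $t$ if $i\le t<y_i$, and it \emph{expires} at time $y_i$. The set $A_t$ of live requests contains one request for each page seen so far.

Let $T$ be the set of times at which Belady's algorithm evicts, so that $|T|=\opt-k$. On any prefix of the input, its execution still evicts pages whose next request is furthest away, and hence is optimal for that prefix. Therefore $t\in T$ if and only if
$$\opt(z_1,\dots,z_t)>\max\{k,\opt(z_1,\dots,z_{t-1})\},$$
which can be checked online at time $t$.

We call the members of $T$ \emph{tokens}, and we call smaller tokens \emph{older}. Token $b$ is \emph{adjacent} to request $i$ if $i<b$. For a set $X$ of requests, let $r_t(X)$ be the size of a maximum matching between $X\cap A_t$ and $T\cap[1,t]$.

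\begin{claim}\label{cl:belady}
For every $t$ we have $r_t(A_t)\ge|A_t|-k$.
\end{claim}

\begin{proof}
After step $t$, at least $|A_t|-k$ of the pages seen are absent from Belady's cache. Each was evicted after its latest request, and these evictions happened at distinct times.
\end{proof}

\section{Our techniques and related work}\label{sec:tech}

We make each token responsible for keeping one page out of the cache. Older tokens choose first, so the set of requests available to a given token only shrinks. A token chooses the available request with the largest key. If that request is covered, then every competitor has reached one of its own windows by the time it expires. The token then sleeps for $w$ steps to let those windows pass. Since a request has only $M$ windows, this can happen at most $M$ times per token. Random evictions stand in for sleeping tokens, which doubles $M$ to $2M$.

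This rule pays for every uncovered request that it chooses. We therefore consult the advice only on a random $\theta$-fraction of the requests. A token with no sampled request available falls back on a random order. A matching argument bounds the cost of this fallback by $\ln(1/\theta)$ per token on average. Balancing $\theta B$ against $\opt\ln(1/\theta)$ gives the logarithm.

Several ingredients have earlier sources. Evicting a uniformly random page to gain a factor of $k$ in the error is an idea of Rohatgi \cite{Roh}, and tokens play the role of the eviction chains in \cite{LV,Roh}. Skachkov et al.\ \cite{SPDD24,SPDD} mix random evictions with evictions of overdue pages and of pages with late predictions. For $M=1$ and $w=0$ our key ranks pages as their ``corrector'' does, and the bound $\opt+B$ for that case is \cite[Lemma~3.1]{SPDD}. Their algorithm for Theorem~\ref{thm:prior} is exactly $1$-competitive at zero error and $H(k)$-competitive always, with no additive constant. Theorem~\ref{thm:upper} does not claim these properties.

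The matchings between tokens and requests are a way of expressing the layered structure of optimal caches \cite{MS,KP}. Random priorities were used on that structure in \cite{BMN}. Our count of pivotal requests follows the pattern of the sampling lemma of G\"artner and Welzl \cite{GW}. Querying the predictions of randomly sampled pages appears in \cite{IKPP}, and an $O(\log(1/\theta))$ ratio for advice that is correct with probability $\theta$ appears in \cite{GPSS}. Our lower bound reveals a random set in batches and replays the revealed pages, as in \cite{SPDD}, and allows several extra pages, as in \cite{Roh}. To get $2M$, we place two batches next to each predicted time.

Emek, Kutten and Shi \cite{EKS} study several next-arrival predictors and bound the regret in terms of the best fixed one. Benchmarks that may switch between predictors have been studied for covering problems \cite{AGKP} and metrical task systems \cite{ACEPS}, where the predictors suggest actions. We know of no earlier bound for caching in terms of \eqref{eq:eta} with $M\ge2$.

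\section{Token-based predictive algorithm}\label{sec:token}

Fix $(M,w)$-window advice and a parameter $\theta\in(0,1]$. We first describe a process in which each token \emph{holds} at most one live request, and each request is held by at most one token. The process does not look at the cache.

\paragraph{Algorithm description}
Each request $i$ receives an independent uniform \emph{label} $u_i\in(0,1)$ on arrival. It is \emph{sampled} if $u_i\le\theta$. We ignore the null event that two labels coincide. Step $t$ has three parts.
\begin{enumerate}
\item If a held request expires at time $t$, its token releases it. If that request is sampled, the token \emph{sleeps}, holding nothing, during steps $t,\dots,t+w-1$. (For $w=0$ it does not sleep.)
\item If $t\in T$, token $t$ is created. It is awake and holds nothing.
\item The tokens are visited from oldest to youngest. When $b$ is visited, let $V_b(t)$ be the set of live requests $i<b$ not held by an older token. If $b$ is awake, holds nothing, and $V_b(t)\ne\emptyset$, then it takes a request from $V_b(t)$. It takes a sampled request of maximum key $\kappa_i(t)$ if there is a sampled one, breaking ties by index. Otherwise it takes the request of least label. A younger token that held this request loses it, and chooses again when its turn comes.
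\end{enumerate}
After these updates, the algorithm \textsc{token} serves $z_t$. If it has to evict, it evicts a cached page whose live request is held. We will see that such a page exists when $w=0$. Section~\ref{sec:improved} completes the rule for $w>0$.

\paragraph{Algorithm analysis}
The claim and lemmas of this section hold for every $w\ge0$. Say that token $b$ \emph{catches} request $i$ if it holds $i$ after step $y_i-1$.

\begin{claim}\label{cl:basic}
Every request that is ever held is caught. For each token $b$, the sets $V_b(t)$ are nonincreasing for $t\ge b$. If $b$ holds an unsampled request after step $t$, that request has the least label in $V_b(t)$.
\end{claim}

\begin{proof}
Until it expires, a held request stays with its token or passes to an older one. No request $i<b$ arrives after time $b$. This gives the first two statements. An unsampled request has the least label in $V_b$ when $b$ takes it, and it stays in this shrinking set for as long as $b$ holds it.
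\end{proof}

Let $C_t$ be the set of pages whose live request is not held after step $t$. No existing token is adjacent to request $t$, so $z_t\in C_t$. Let $P_t$ be the number of tokens asleep during step $t$.

\begin{lemma}\label{lem:capacity}
For every $t$ we have $|C_t|\le k+P_t$.
\end{lemma}

\begin{proof}
Let $b$ be the youngest awake token that holds nothing after step $t$, or $b=0$ if there is none. Every live request $i<b$ is held by a token older than $b$. Every token younger than $b$ is asleep or holds a further request. Hence
$$(|A_t|-|C_t|)+P_t\ \ge\ |A_t\cap[1,b)|+|T\cap(b,t]|.$$
The two sets on the right form a vertex cover of the adjacency graph at time $t$. So the right side is at least $r_t(A_t)$, and Claim~\ref{cl:belady} finishes the proof.
\end{proof}

We count sampled and unsampled catches separately.

\begin{lemma}\label{lem:sampled}
The expected number of sampled requests that are caught is at most $M|T|+\theta B$.
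\end{lemma}

\begin{proof}
The expected number of sampled uncovered requests is $\theta B$. It remains to show that a token $b$ catches at most $M$ sampled covered requests. Let these be $i_1,\dots,i_m$, taken by $b$ at times $t_1<\dots<t_m$. The token holds $i_a$ until it expires and then sleeps for $w$ steps, so $t_{a+1}\ge y_{i_a}+w$.

Put $q=i_m$. By Claim~\ref{cl:basic}, the sampled request $q$ lies in $V_b(t_a)$ for every $a$. Since $i_a$ had maximum key and is covered,
$$\kappa_q(t_a)\le\kappa_{i_a}(t_a)\le y_{i_a}.$$
In particular these keys are finite, and for $a<m$,
$$\kappa_q(t_{a+1})>t_{a+1}\ge y_{i_a}+w\ge\kappa_q(t_a)+w.$$
So $W_q$ contains $m$ points that are pairwise more than $w$ apart, which forces $m\le M$.
\end{proof}

Call request $i$ \emph{pivotal} for a set $X$ of requests if $r_t(X\cup\{i\})>r_t(X\setminus\{i\})$ at $t=y_i-1$. This depends only on $X\setminus\{i\}$ and the request sequence. Lemma~\ref{lem:combo} below shows that at most $|T|$ members of any set $X$ are pivotal for $X$.

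\begin{lemma}\label{lem:unsampled}
The expected number of unsampled requests that are caught is at most $|T|\ln(1/\theta)$.
\end{lemma}

\begin{proof}
Write $S_v=\{j:u_j\le v\}$. We first show that an unsampled request $i$ caught by a token $b$ is pivotal for $X=S_{u_i}$. Let $t=y_i-1$. By Claim~\ref{cl:basic}, every live request $j<b$ in $X\setminus\{i\}$ is held after step $t$ by a token older than $b$. So the holdings match all live requests of $X$ below $b$, including $i$, to tokens that are at most $b$.

Take a maximum matching for $X\setminus\{i\}$ at time $t$. Keep its edges at requests $j\ge b$, which use tokens greater than $b$. Replace its other edges by the holdings just described. The result is a strictly larger matching for $X$, so $i$ is pivotal.

Now let $p_i(v)$ be the probability that $i$ is pivotal for $S_v$. For fixed $v$ this event is determined by the labels other than $u_i$. Conditioning on $u_i$ therefore gives
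$$\Pr[i\text{ is unsampled and caught}]\le\int_\theta^1p_i(v)\,dv.$$
The same independence and Lemma~\ref{lem:combo} give
$$v\sum_ip_i(v)=\E\,\bigl|\{i\in S_v:i\text{ is pivotal for }S_v\}\bigr|\le|T|.$$
Sum the first inequality over $i$ and use $\int_\theta^1dv/v=\ln(1/\theta)$.
\end{proof}

Evictions of pages with a held request involve distinct requests, because an evicted page returns only when its request expires. All these requests are caught. Since $|T|=\opt-k$, Lemmas~\ref{lem:sampled} and~\ref{lem:unsampled} show that the first $k$ misses and the misses that cause such evictions have total expected cost at most
\begin{equation}\label{eq:held}
\bigl(M+\ln(1/\theta)\bigr)\opt+\theta B.
\end{equation}
If $w=0$, then $|C_t|\le k$ by Lemma~\ref{lem:capacity}. On a miss with a full cache, $z_t\in C_t$ is not cached, so some cached page lies outside $C_t$. Thus the algorithm is well defined and there are no other misses.

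\begin{theorem}\label{thm:exact}
With $(M,0)$-window advice, the cost of \textsc{token} is at most $(M+\ln(1/\theta))\,\opt+\theta B$.
\end{theorem}

Let $W_i$ consist of the integers among $h_i^1,\dots,h_i^M$, and take $\theta=1/\max\{1,\beta\}$. This proves the upper bound in Theorem~\ref{thm:count}.

\subsection{Proof of the matching lemma}

\begin{lemma}\label{lem:combo}
For every set $X$ of requests, at most $|T|$ members of $X$ are pivotal for $X$.
\end{lemma}

\begin{proof}
We follow $r_t(X)$, starting from $r_0(X)=0$. The graph at time $t$ arises from the graph at time $t-1$ by three operations. First we delete the request that expires at time $t$, if it exists and lies in $X$. This lowers the matching number by one exactly when that request is pivotal. Next we add request $t$ if it lies in $X$, which changes nothing because it has no neighbor. Finally we add token $t$ if $t\in T$, which raises the matching number by at most one.

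Hence at most $|T|-r_n(X)$ pivotal members of $X$ have $y_i\le n$. A pivotal member with $y_i=n+1$ belongs to every maximum matching at time $n$, so there are at most $r_n(X)$ of those.
\end{proof}

\section{Algorithm for approximate predictions}\label{sec:improved}

To tolerate errors we need $w>0$. Tokens then sleep, and $C_t$ may be too large for the cache. We show that each sleep costs little more than one additional miss.

\paragraph{Algorithm description}
Run the token process as before. When an eviction is needed, \textsc{token} evicts a cached page whose live request is held, if there is one. Otherwise it makes a \emph{random eviction}, choosing uniformly among the $k$ cached pages with fresh randomness.

\paragraph{Algorithm analysis}
The bound \eqref{eq:held} still applies, so only the random evictions remain to be counted.

\begin{lemma}\label{lem:random}
If $1\le w\le k/8$, the expected number of random evictions is at most $(1+8w/k)(M|T|+\theta B)$.
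\end{lemma}

\begin{proof}
Condition on all labels. This fixes the whole token process. Let $Z$ be the number of sleeps, which is at most the number of sampled requests caught. Call a random eviction at time $t$ \emph{durable} if the live request of the evicted page neither expires nor becomes held during steps $t+1,\dots,\min\{t+w-1,n\}$.

In each step at most one request expires. Also, at most three requests become newly held. Indeed, their number is the net increase in the number of holding tokens during part~3 of the step. Only three tokens can begin that part with nothing and end it with a request: the token that has just released one, the new token, and the token that has just woken up. Any other awake token with nothing already had an empty set $V_b$ in the previous step. So at most $4w$ of the $k$ choices in a random eviction are not durable. Given the past, each random eviction is therefore durable with probability at least $1-4w/k$.

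Next we show that there are at most $Z$ durable evictions. Suppose that one occurs at time $t$. Since it is a random eviction, the cache after step $t$ consists of $k$ pages of $C_t$. By Lemma~\ref{lem:capacity}, at most $P_t$ pages of $C_t$ are outside the cache. The durable evictions in $(t-w,t]$ account for distinct such pages. On the other hand, $P_t$ is the number of sleeps that begin in $(t-w,t]$. Apply this comparison to the last durable eviction, discard that interval, and repeat with the last remaining one. The intervals are disjoint, so the total is at most $Z$.

The conditional expected number of random evictions is thus at most $Z/(1-4w/k)\le(1+8w/k)Z$. Average over the labels and apply Lemma~\ref{lem:sampled}.
\end{proof}

Adding \eqref{eq:held}, and using Theorem~\ref{thm:exact} for $w=0$, we obtain our general estimate.

\begin{theorem}\label{thm:core}
With $(M,w)$-window advice, $0\le w\le k/8$ and $\theta\in(0,1]$, the cost of \textsc{token} is at most
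$$\left(2+\frac{8w}{k}\right)\bigl(M\,\opt+\theta B\bigr)+\opt\ln\frac1\theta.$$
\end{theorem}

The best $\theta$ depends on the error. We remove this dependence with the following known result.

\begin{theorem}[Blum and Burch \cite{BB}]\label{thm:combine}
Given online caching algorithms $\mathcal A_1,\dots,\mathcal A_m$ with $m\ge2$, and $0<\gamma<1/4$, there is a randomized online algorithm whose cost on every input is at most $(1+\gamma)\min_a\cost(\mathcal A_a)+O(k\gamma^{-1}\log m)$.
\end{theorem}

The combined algorithm only simulates the given ones. They may therefore use advice, and they may be randomized, as one sees by conditioning on their random choices.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $x=\eta/(k\,\opt)$. Let $W_i$ be the set of integers within distance $k/(16M)$ of one of $h_i^1,\dots,h_i^M$. This is $(M,w)$-window advice with $w=\lfloor k/(8M)\rfloor$. Every uncovered request contributes more than $k/(16M)$ to $\eta$, so $B\le16Mx\,\opt$. Since $8w/k\le1/M$, Theorem~\ref{thm:core} with $\theta=e^{-j}$ bounds the cost by
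$$\bigl(2M+1+48Mxe^{-j}+j\bigr)\opt.$$
For $j^*=\lceil\ln(1+48Mx)\rceil$ the factor in parentheses is at most
$$2M+2+j^*\le2M+\ln(1+Mx)+7.$$

Apply Theorem~\ref{thm:combine}, with $\gamma=1/(5H(k))$, to an $H(k)$-competitive algorithm and the copies of \textsc{token} with $j=0,1,\dots,\lfloor H(k)\rfloor$. If $j^*$ is not in this range, then $H(k)<j^*$. In either case one of the algorithms has ratio at most $\min\{2M+2+j^*,H(k)\}$. Combining them adds less than $1$ to the ratio, and the additive term depends only on $k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:scheme}]
Call a set of waiting times \emph{$m$-thin} if it does not contain $m+1$ values that are pairwise at least $k$ apart. For $h\in\mathcal H$, let $G_m(h)$ be the union of those sublevel sets $\{g:\ell(h,g)\le\lambda\}$ that are $m$-thin. Sublevel sets are nested, so $G_m(h)$ is itself $m$-thin. Covering it greedily from the left uses at most $m$ intervals of $k$ consecutive integers. Hence $W_i=i+G_m(h_i)$ is $(8m,\lfloor k/8\rfloor)$-window advice. Let $\mathcal A_m$ be \textsc{token} with this advice and $\theta=2^{-m}$. Combine the $\mathcal A_m$ for $1\le m\le\log_2k$ with an $H(k)$-competitive algorithm, using $\gamma=1/5$.

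Suppose that $\eta\le\eps\,\opt$, and let $m=m^*(\eps)$. If $m+1>\log_2k$, then $H(k)=O(m)$ and we are done. Otherwise $m+1$ is not affordable, so every sublevel set at height $\eps2^{-m-1}$ is $m$-thin. Each uncovered request of $\mathcal A_m$ then has loss greater than $\eps2^{-m-1}$. This gives $B\le2^{m+1}\opt$; for $\eps=0$ it gives $B=0$. By Theorem~\ref{thm:core}, the ratio of $\mathcal A_m$ is at most $3(8m+2)+m\ln2=O(m)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We construct a random input made of $N$ phases. In each phase a few pages stay unrequested for a long time, and the algorithm learns gradually which ones they are.

Fix $c\ge1$. There are $k+c$ pages: a \emph{filler} $f$, two disjoint \emph{pools} of $\lfloor k/2\rfloor$ pages each, and the rest. Each group has a fixed internal order. The pools take turns, from phase to phase, at being the \emph{current} pool. A phase is specified by integer sizes and offsets
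$$k/2\ge n_0\ge n_1\ge\dots\ge n_L=c,\qquad s_0=0,\qquad s_{l+1}\ge s_l+k+c\quad(0\le l\le L).$$
These are fixed in advance and may differ between phases. Unless stated otherwise, $s_l=l(k+c)$. Let $U_0$ consist of the first $n_0$ pages of the current pool. For $1\le l\le L$, let $U_l$ be a uniformly random $n_l$-subset of $U_{l-1}$.

The phase lasts $s_{L+1}$ steps and contains \emph{blocks} $0,\dots,L$. Block $l$ begins at offset $s_l$ and has $k+c$ steps, one \emph{slot} for each page. The order of the slots is: $f$, the current pool, the other pool, the rest. In specified blocks with $l\ge1$ we may move the slots of $U_0$ to the end. Block $0$ requests every page in its slot. Block $l\ge1$ requests every page outside $U_l$ in its slot. All remaining steps request $f$. By block $L+1$ we mean block $0$ of the next phase. The input ends with one extra block $0$ after phase $N$.

The requests to $U_0$ in block $0$ of phases $1,\dots,N$ are \emph{planted}. Their advice will be fixed in advance, independently of the random sets. Every other request receives a zero-loss prediction, chosen as a fixed function of its waiting time.

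\begin{lemma}\label{lem:construction}
Every such input satisfies $cN\le\opt\le k+c(N+1)$. The expected cost of any online algorithm in a phase is at least $cR$, where
$$R=1+\sum_{l=1}^L\left(1-\frac{n_l}{n_{l-1}}\right).$$
\end{lemma}

\begin{proof}
Block $0$ requests $k+c$ distinct pages, so it costs every algorithm at least $c$. An offline algorithm can end each block $0$ with exactly that phase's $U_L$ absent, and then it has no further miss in the phase. This takes $k+c$ misses in the first phase. It takes $c$ misses in each later block $0$, because the current pool is requested before the $c$ absent pages of the other pool. This proves the bounds on $\opt$.

Now fix $1\le l\le L$. Condition on the algorithm's random choices, the random sets of earlier phases, and $U_0,\dots,U_{l-1}$. These determine all requests before block $l$. They also determine the advice for those requests. Planted advice is fixed. Requests from earlier phases expire by the end of block $0$. Requests to $f$ expire by the first slot of block $l$. Any other request in a block $l'<l$ is to a page outside $U_{l'}$, which returns in its slot in block $l'+1$.

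So the cache at the start of block $l$ is determined, while $U_l$ is still uniform. At least $c$ pages are absent, and each is requested in the block with probability at least $1-n_l/n_{l-1}$.
\end{proof}

Suppose that all phases have the same parameters, and that the planted requests of a phase always have total loss at most $c\eps$. Then every input in the support has $\eta\le\eps\,\opt$, and any given algorithm costs at least $cNR$ on one of them. Letting $N\to\infty$ shows that its competitive ratio at level $\eps$ is at least $R$. It remains to choose the parameters.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scheme}]
Let $h$ and $g_1<\dots<g_m$ witness that $m=m^*(\eps)$ is affordable. Every ratio is at least $1$, so we may assume $m\ge3$. Take $c=1$, $L=\lfloor(m-3)/2\rfloor$ and $n_l=2^{L-l}$. Set $s_l=g_{2l+1}$ for $1\le l\le L$, and $s_{L+1}=g_{2L+3}-\lfloor k/2\rfloor$. Then $n_0\le k/2$, and consecutive offsets differ by at least $2k-\lfloor k/2\rfloor\ge k+1$.

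Give every planted request the prediction $h$. Its page has the same slot in blocks $0,\dots,L$, and a slot $\lfloor k/2\rfloor$ places later in block $L+1$. So its waiting time is one of $g_3,g_5,\dots,g_{2L+3}$. The loss in a phase is at most $2^L\eps2^{-m}\le\eps$, and $R=1+L/2\ge m/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}]
For each planted request, let predictor $a$ name the slot of its page in block $a$. Let $K$ be a large integer.

Suppose first that $\beta\ge1$. Take $n_l=K^{M-l}\lfloor\beta c\rfloor$ for $0\le l\le M$, and then decrease the sizes by one at a time until they reach $c$. Only the pages of $U_M$ lack an exact prediction, and there are at most $\beta c$ of them. For every $k\ge2n_0$ the ratio is at least
$$R=1+M(1-1/K)+H(\lfloor\beta c\rfloor)-H(c).$$
This tends to $M+1+\ln\beta$ as $K,c\to\infty$.

For $\beta<1$, take $c=1$. In $\lfloor\beta N\rfloor$ of the phases use $L=M$ and $n_l=K^{M-l}$. Each of these has one request without an exact prediction and costs at least $1+M(1-1/K)$. In the other phases use $L=M-1$ and $n_l=K^{M-1-l}$. These have no such request and cost at least $1+(M-1)(1-1/K)$. Thus $B\le\beta\,\opt$. For $k\ge2K^M$, Lemma~\ref{lem:construction} with $N\to\infty$ gives the ratio $1+(M-1+\beta)(1-1/K)$, which tends to $M+\beta$ as $K\to\infty$.
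\end{proof}

To obtain the coefficient $1$ on the logarithm for the $\ell_1$ error, we need sizes that decrease gently but have a small sum.

\begin{claim}\label{cl:tail}
Let $m\ge1$ be an integer, and put $m_j=\lceil m/j^2\rceil$ for $1\le j\le\lceil\sqrt m\rceil$. Then
$$\sum_{j\ge2}m_j\le2m\qquad\text{and}\qquad\sum_{j\ge2}\left(1-\frac{m_j}{m_{j-1}}\right)\ge\ln m-50.$$
\end{claim}

\begin{proof}
The first sum is at most $m\sum_{j\ge2}j^{-2}+\sqrt m\le2m$. For the second, put $d_j=m_{j-1}/m_j-1\ge0$. Its $j$-th term is $d_j/(1+d_j)\ge\ln(1+d_j)-d_j^2$. The logarithms add up to $\ln m$, because the last $m_j$ is $1$. Moreover,
$$d_j\le\frac{j^2}{(j-1)^2}-1+\frac1{m_j}\le\frac6j+\frac1{m_j}.$$
The integers $m_j$ with $d_j>0$ are distinct, so $\sum_jd_j^2\le72\sum_{j\ge2}j^{-2}+2\sum_{s\ge1}s^{-2}<50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The error \eqref{eq:eta} comes from the advice scheme with $\mathcal H=\mathbb R^M$ and $\ell(h,g)=\min_a|h^a-g|$. Consider the waiting times $k,2k,\dots,mk$. If $m\le M$, one prediction has zero loss on all of them. For any $m$, one prediction has loss at most $mk$ on all of them. So $m$ is affordable whenever $m\le M$ or $4^m\le\eps/k$, and the first statement follows from Theorem~\ref{thm:scheme}.

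Now let $M^{4M}\le\eps\le k^2/M^{4M}$, which implies $k\ge M^{4M}$. Take
$$c=1,\qquad J=2M-2,\qquad m=\max\{1,\lfloor\eps/(9k)\rfloor\}.$$
Set $n_l=mM^{J-l}$ for $0\le l\le J$. Continue with the sizes $m_2,m_3,\dots$ of Claim~\ref{cl:tail}, so that $L=J+\lceil\sqrt m\rceil-1$. If $m\ge2$, then $m\le k/(9M^{4M})$. If $m=1$, then $n_0=M^{2M-2}$. In both cases $n_0\le k/2$. In blocks $1,3,\dots,J-1$, move the slots of $U_0$ to the end.

For a planted request, let predictor $a<M$ name the first step of block $2a$. The slots of $U_0$ in blocks $2a-1$ and $2a$ all lie within $n_0$ steps of that time. So the pages of $U_0\setminus U_J$ have total error at most $n_0^2$.

Let predictor $M$ name the slot of the page in block $J+1$. A page of $U_J$ that lies in exactly $d$ of the sets $U_{J+1},\dots,U_L$ returns in block $J+1+d$. Its error is zero if $d=0$, and at most $(d+1)(k+1)\le4dk$ otherwise. By Claim~\ref{cl:tail}, these errors add up to at most $8km$, and they vanish if $m=1$.

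If $m=1$, the error of a phase is therefore at most $M^{4M-4}\le\eps$. If $m\ge2$, then $n_0^2=m^2M^{4M-4}\le km$, and the error is at most $9km\le\eps$. By Lemma~\ref{lem:construction} and Claim~\ref{cl:tail}, the competitive ratio is at least
$$R\ge1+(2M-2)\left(1-\frac1M\right)+\ln m-50\ge2M+\ln\left(1+\frac\eps k\right)-O(1),$$
as claimed.
\end{proof}

\begin{remark}\label{rem:det}
For $M\ge2$ and $\eps\ge1$, every deterministic algorithm has ratio $\Omega(\min\{\sqrt\eps,k\})$ at level $\eps$. To see this, let $d=\lfloor\min\{\sqrt\eps,k\}\rfloor$ and use $k+1$ pages. Each of $N$ rounds consists of a sweep through all pages in a fixed order, followed by a burst of $d$ requests, each to the page that the algorithm currently lacks. Every request in a round gets two predictions: the start of that round's burst, and the time of its page in the next sweep. End with one more sweep, with exact predictions.

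Only requests that expire in a burst have any error, so $\eta\le Nd^2$. Each sweep forces an offline miss, so $\eta\le\eps\,\opt$. On $k+1$ pages Belady's evictions are at least $k$ steps apart, so $\opt\le3N+O(k)$. The algorithm misses at least $dN$ times.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGKP} K.~Anand, R.~Ge, A.~Kumar and D.~Panigrahi. Online algorithms with multiple predictions. \emph{ICML}, 2022.

\bibitem{ACEPS} A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak and B.~Simon. Mixing predictions for online metric algorithms. \emph{ICML}, 2023.

\bibitem{Bel} L.~A. Belady. A study of replacement algorithms for a virtual-storage computer. \emph{IBM Systems Journal} 5, 1966.

\bibitem{BB} A.~Blum and C.~Burch. On-line learning and the metrical task system problem. \emph{Machine Learning} 39, 2000.

\bibitem{BMN} G.~S. Brodal, G.~Moruz and A.~Negoescu. OnlineMin: a fast strongly competitive randomized paging algorithm. \emph{Theory of Computing Systems} 56, 2015.

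\bibitem{EKS} Y.~Emek, S.~Kutten and Y.~Shi. Online paging with a vanishing regret. \emph{ITCS}, 2021.

\bibitem{Fiat} A.~Fiat, R.~Karp, M.~Luby, L.~McGeoch, D.~Sleator and N.~Young. Competitive paging algorithms. \emph{Journal of Algorithms} 12, 1991.

\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry} 25, 2001.

\bibitem{GPSS} A.~Gupta, D.~Panigrahi, B.~Subercaseaux and K.~Sun. Augmenting online algorithms with $\varepsilon$-accurate predictions. \emph{NeurIPS}, 2022.

\bibitem{IKPP} S.~Im, R.~Kumar, A.~Petety and M.~Purohit. Parsimonious learning-augmented caching. \emph{ICML}, 2022.

\bibitem{KP} E.~Koutsoupias and C.~Papadimitriou. Beyond competitive analysis. \emph{SIAM Journal on Computing} 30, 2000.

\bibitem{LV} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{ICML}, 2018.

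\bibitem{MS} L.~McGeoch and D.~Sleator. A strongly competitive randomized paging algorithm. \emph{Algorithmica} 6, 1991.

\bibitem{Roh} D.~Rohatgi. Near-optimal bounds for online caching with machine learned advice. \emph{SODA}, 2020. arXiv:1910.12172.

\bibitem{SPDD24} D.~Skachkov, D.~Ponomaryov, Y.~Dorn and A.~Demin. Learning-augmented online caching: new upper bounds. arXiv:2410.01760.

\bibitem{SPDD} D.~Skachkov, D.~Ponomaryov, Y.~Dorn and A.~Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

\bibitem{ST} D.~Sleator and R.~Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM} 28, 1985.

\bibitem{Wei} A.~Wei. Better and simpler learning-augmented online caching. \emph{APPROX/RANDOM}, 2020.

\end{thebibliography}

\end{document}
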